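# On the Linear Convergence of the Proximal Gradient Algorithm for Almost Every Weight of a Strongly Convexifiable Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the proximal gradient algorithm with a constant stepsize $\beta<1/L$ for minimizing $f+\lambda h$, where $f$ is convex with an $L$-Lipschitz gradient and $h$ is lower semicontinuous and strongly quasiconvex. Suppose that $h$ is strongly convexifiable, that is, an increasing, expanding and possibly discontinuous transform of a $\gamma$-strongly convex function. We prove that, for almost every weight $\lambda>0$, every generated sequence converges linearly to a critical point. No Polyak-Kurdyka-Łojasiewicz property is assumed. The asymptotic factor is at most $1-1/K(\lambda)$, and the mean of $K$ over $[1,2]$ is at most $1+4/(\beta\gamma)$. This is the order known for strongly convex $h$. It is optimal, and it depends neither on the dimension nor on the transform. For the same class, the number of steps longer than $\varepsilon$ is $O(\log(1/\varepsilon))$ on average over the weight and $O(1/\varepsilon)$ for each weight. For semialgebraic data, convexifiability can be dropped, and linear convergence holds for all but finitely many weights. Strong quasiconvexity alone is not enough: in the plane, convergence can be arbitrarily slow for a whole interval of weights.

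**Keywords:** Nonconvex optimization; Proximal gradient algorithms; Strong quasiconvexity; Linear convergence; Regularization path; Fractional programming

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and smooth, and let $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be strongly quasiconvex in the sense of Polyak [18]. This paper deals with the problem

$$\min_{x\in\mathbb R^n}F_\lambda(x):=f(x)+\lambda h(x),\qquad\lambda>0.\tag{1.1}$$

When $h$ is strongly convex with modulus $\gamma$, the proximal gradient algorithm with stepsize $\beta$ reduces the error by a constant factor every $O(1+1/(\beta\lambda\gamma))$ iterations. Much of the interest in strong quasiconvexity comes from the fact that linear rates survive when $h$ is minimized alone (see the survey [10]). The sum is harder, because $F_\lambda$ need not be quasiconvex and may have infinitely many local minimizers.

Lara and Yen [14] studied the proximal gradient algorithm for such sums, allowing also a nonconvex $f$. For continuous $h$, and under the Polyak-Kurdyka-Łojasiewicz (PKL) property, they obtained convergence to a point which is critical for the strong subdifferential of [11]. Their complexity estimate is the general nonconvex one: $O(\varepsilon^{-2})$ iterations to produce a step shorter than $\varepsilon$. This leaves a basic question. Does strong quasiconvexity of $h$ make the algorithm fast?

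The PKL theory [1, 4] yields a linear rate when the exponent of the objective is known to be $1/2$, which has been verified for several structured models [16]. Generic nondegeneracy theorems [7, 8, 9] add an arbitrary linear function to the objective, so they perturb $n$ parameters, and they are qualitative. Brito, Lara and Yuan [5] treat sums under a different hypothesis, the strong quasar-convexity of $h$. Here the only parameter that varies is the weight already present in (1.1).

*Our contribution:* We assume that $f$ is convex with an $L$-Lipschitz gradient and that $\beta<1/L$, and we put $\kappa:=1/(\beta\gamma)$. The first two results concern strongly convexifiable functions with modulus $\gamma$ (Definition 2.1). This subclass contains all radial lower semicontinuous strongly quasiconvex functions. With a possibly smaller modulus, it also contains finite maxima of $C^2$ strongly quasiconvex functions restricted to a compact convex set.

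- For almost every $\lambda\ge1$, all generated sequences converge linearly with asymptotic factor at most $1-1/K(\lambda)$, where
$$\int_1^\infty (K(\lambda)-1)\frac{d\lambda}{\lambda}\le2\kappa$$
(Theorem 3.1). Thus, on average over the weight, nonconvexity costs only an absolute constant in the asymptotic rate. The result applies even when the PKL property fails for all these weights.
- The number of steps longer than $\varepsilon$ is $O(1/\varepsilon)$ for every weight. Its mean over $\lambda\in[1,2]$ is $O((1+\kappa)^3\log(1/\varepsilon))$ when $\beta\le1/(2L)$ (Theorem 3.2). Both bounds are nonasymptotic and independent of $n$.
- If $f$ and $h$ are semialgebraic and $h$ is only lower semicontinuous and strongly quasiconvex, convergence is linear for all but finitely many weights (Theorem 3.3).
- For a general lower semicontinuous strongly quasiconvex $h$ there is no rate of convergence for the iterates, even for almost every weight (Theorem 4.1).

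The limits in these results are fixed points of the algorithm. They need not be minimizers.

Several ingredients are classical. Reducing a nonconvex problem to a one-parameter family of convex problems is standard in low-rank optimization [12]. Lemma 3.2 adapts the Fejér argument for the proximal point algorithm in [13]. Cancelling the proximal term against a strong convexity term is a device used in [17]. Averaging over a perturbation is the viewpoint of smoothed analysis [20, 6]. The point that connects them here is that the iterates follow a fixed curve whose Dirichlet energy is at most $1/\gamma$.

Section 2 collects definitions and a lemma on functions of one variable. Section 3 contains the convergence and complexity results. Section 4 gives applications and counterexamples.

## 2 Preliminaries and Basic Definitions

We use the Euclidean norm $\|\cdot\|$, write lsc for lower semicontinuous, and set $t_+:=\max\{t,0\}$. The proximity operator of $h$ is

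$$\operatorname{Prox}_{\beta h}(x):=\operatorname*{argmin}_{y\in\mathbb R^n}\Big\{h(y)+\frac1{2\beta}\|y-x\|^2\Big\}.$$

A sequence converges linearly to $\bar x$ if $\limsup_k\|x^k-\bar x\|^{1/k}<1$.

A proper function $h$ is strongly quasiconvex with modulus $\gamma>0$ if, for all $x,y\in\operatorname{dom}h$ and $t\in[0,1]$,

$$h((1-t)x+ty)\le\max\{h(x),h(y)\}-t(1-t)\frac\gamma2\|x-y\|^2.\tag{2.1}$$

It is strongly convex with modulus $\gamma$ if the maximum can be replaced by $(1-t)h(x)+th(y)$.

**Lemma 2.1.** ([13, 11]; see [14, Section 2]) *Let $h$ be proper, lsc and strongly quasiconvex with modulus $\gamma>0$, and let $S$ be a closed convex set meeting $\operatorname{dom}h$. Then $h$ has a unique minimizer $z$ on $S$, and $h(y)\ge h(z)+\frac\gamma8\|y-z\|^2$ for all $y\in S$.*

Increasing transforms of convex functions form a classical subclass of the quasiconvex functions (see [2]). We use the following quantitative version.

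**Definition 2.1.** A proper function $h$ is *strongly convexifiable with modulus $\gamma>0$* if $h=\varphi\circ c$, where

- (a) $c:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lsc and strongly convex with modulus $\gamma$;
- (b) $\varphi:[\min c,+\infty[\,\to\mathbb R\cup\{+\infty\}$ is lsc, $t\mapsto\varphi(t)-t$ is nondecreasing, and $\varphi(+\infty):=+\infty$.

Such a function is lsc and satisfies

$$c(y)\le c(x)<+\infty\ \Longrightarrow\ h(y)\le h(x)-(c(x)-c(y)).\tag{2.2}$$

Hence it is strongly quasiconvex with modulus $\gamma$. No continuity or concavity of $\varphi$ is required.

We need four facts from real analysis (see [15, 19]).

- (P1) (F. Riesz) Let $J$ be a compact interval and $z:J\to\mathbb R^n$. If $\sum_i\|z(s_i)-z(s_{i-1})\|^2/(s_i-s_{i-1})\le E$ for every partition of $J$, then $z$ is absolutely continuous and $\int_J\|z'\|^2\le E$.
- (P2) (Hardy-Littlewood) The uncentered maximal function of an element of $L^2(\mathbb R)$ belongs to $L^2(\mathbb R)$.
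- (P3) If $\Lambda:\mathbb R\to\mathbb R$ is Lipschitz and $\psi\ge0$ is measurable, then $\int\sum_{\zeta\in\Lambda^{-1}(\nu)}\psi(\zeta)\,d\nu=\int\psi|\Lambda'|$. A measurable set $A$ has a null image under $\Lambda$ if and only if $\Lambda'=0$ almost everywhere on $A$. Absolutely continuous functions map null sets to null sets.
- (P4) A convex function $g$ on an interval has a second-order Taylor expansion at almost every point, and $\int g''$ is at most the oscillation of its slopes.

For a differentiable convex function $\Omega$ on $\mathbb R$, put $D_\Omega(s,\bar s):=\Omega(s)-\Omega(\bar s)-\Omega'(\bar s)(s-\bar s)$. The next lemma combines Minty's parametrization with (P3).

**Lemma 2.2.** *Let $H:\mathbb R\to\mathbb R\cup\{+\infty\}$ be proper, lsc and convex with bounded domain. Let $\Omega:\mathbb R\to\mathbb R$ be convex with an absolutely continuous derivative, and let $N\subset\mathbb R$ be a null set. Put*

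$$\widehat V_\nu(s):=H(s)-\Omega(s)+\nu s,\qquad S(\nu):=\{s:\Omega'(s)-\nu\in\partial H(s)\}.$$

*For almost every $\nu$, the set $S(\nu)$ is finite, and each $\bar s\in S(\nu)$ can be assigned one of two types.*

- *(S) For every $M>0$, one has $\widehat V_\nu(s)-\widehat V_\nu(\bar s)\ge M D_\Omega(s,\bar s)$ for all $s$ near $\bar s$.*
- *(R) One has $\bar s\notin N$, $D_\Omega(\bar s+d,\bar s)=O(d^2)$, and $\widehat V_\nu(\bar s+d)=\widehat V_\nu(\bar s)+\frac12q(\bar s)d^2+o(d^2)$ with $q(\bar s)\ne0$.*

*If $S_R(\nu)$ denotes the set of points of type (R), then for every Borel function $\psi\ge0$,*

$$\int\sum_{s\in S_R(\nu)}\frac{\psi(s)}{|q(s)|}\,d\nu\le\int\psi(s)\,ds.\tag{2.3}$$

*Proof.* We may take $N$ Borel. Each $\zeta\in\mathbb R$ can be written uniquely as $\zeta=s+u+v$ with $u\in\partial H(s)$ and $v=\Omega'(s)$. The functions $s(\zeta),u(\zeta),v(\zeta)$ are nondecreasing, hence $1$-Lipschitz. Put $\Lambda:=v-u$. Then $s(\cdot)$ maps $\Lambda^{-1}(\nu)$ bijectively onto $S(\nu)$. Since $s$ and $v$ are bounded, $\Lambda^{-1}(\nu)$ is compact.

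Dots denote derivatives in $\zeta$. The set $\{\dot s=0\}$ has a null image under $s$, hence also under $v=\Omega'\circ s$. Thus $\dot v=0$ almost everywhere on this set. Similarly, $\dot s=0$ almost everywhere on $s^{-1}(N)$. By (P3), for almost every $\nu$ and every $\bar\zeta\in\Lambda^{-1}(\nu)$, the three derivatives exist at $\bar\zeta$, $\dot\Lambda\ne0$, and

$$\text{either}\quad\dot s=\dot v=0,\qquad\text{or}\quad\dot s>0\ \text{ and }\ s(\bar\zeta)\notin N.$$

In particular, $\Lambda^{-1}(\nu)$ is discrete, and so it is finite. Write $\bar s,\bar u,\bar v$ for the values at $\bar\zeta$.

In the first case $\dot u=1$. Given $M$, the inequality $(M+1)|v-\bar v|\le|u-\bar u|$ therefore holds in a neighborhood of $\bar\zeta$. Outside that neighborhood, $|u-\bar u|$ is bounded away from zero. As $\Omega'$ is continuous, the inequality holds whenever $s(\zeta)$ is close to $\bar s$. Integration in $s$ gives
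$$H(s)-H(\bar s)-\bar u(s-\bar s)\ge(M+1)D_\Omega(s,\bar s).$$
Since $\bar u=\Omega'(\bar s)-\nu$, this is (S).

In the second case, $u-\bar u=(\dot u/\dot s)(s-\bar s)+o(|s-\bar s|)$ as $s\to\bar s$, and likewise for $v$. Integration gives (R) with $q=-\dot\Lambda/\dot s$. Finally, by (P3), the left side of (2.3) is at most $\int\psi(s(\zeta))\dot s(\zeta)\,d\zeta\le\int\psi$. $\square$

## 3 The Proximal Gradient Algorithm for a Weighted Sum

We consider the following assumptions.

- (A1) $h$ is proper, lsc and strongly quasiconvex with modulus $\gamma>0$.
- (A2) $f$ is convex and differentiable with an $L$-Lipschitz gradient, and $0<\beta<1/L$.
- (A3) $h=\varphi\circ c$ is strongly convexifiable with modulus $\gamma>0$.
- (A4) $f$ and $h$ are semialgebraic.

Recall that (A3) implies (A1), and that $\kappa=1/(\beta\gamma)$.

**Algorithm 1** (Proximal gradient algorithm for (1.1))

*Step 0.* Choose $x^1\in\operatorname{dom}h$ and set $k=1$.

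*Step 1.* Choose any $x^{k+1}\in\operatorname{Prox}_{\beta\lambda h}(x^k-\beta\nabla f(x^k))$.

*Step 2.* Put $\varepsilon_k:=\|x^{k+1}-x^k\|$, increase $k$ by one and return to Step 1.

Step 1 is well defined under (A1). Our convergence results hold for every choice made in it.

### 3.1 Basic Estimates and the Regularization Path

The first lemma is standard.

**Lemma 3.1.** *Assume (A1) and (A2). For all $k$ and all $y\in\mathbb R^n$,*

$$F_\lambda(x^{k+1})+\frac{1-\beta L}{2\beta}\varepsilon_k^2\le F_\lambda(y)+\frac1{2\beta}\|y-x^k\|^2.\tag{3.1}$$

*The sequence $\{x^k\}_k$ is bounded and $\varepsilon_k\to0$. If $x^k\to\bar x$, then $\bar x$ is a fixed point of Step 1, and $r_k:=F_\lambda(x^k)-F_\lambda(\bar x)$ decreases to zero, with*

$$r_{k+1}\le\frac1{2\beta}\|x^k-\bar x\|^2,\qquad\|x^k-\bar x\|\le\sum_{j\ge k}\Big(\frac{2\beta r_j}{1-\beta L}\Big)^{1/2}.\tag{3.2}$$

*Proof.* The point $x^{k+1}$ minimizes $\lambda h(y)+f(x^k)+\langle\nabla f(x^k),y-x^k\rangle+\frac1{2\beta}\|y-x^k\|^2$. The descent lemma at $x^{k+1}$ and the convexity of $f$ at $y$ give (3.1).

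The function $F_\lambda$ is coercive by Lemma 2.1. Taking $y=x^k$ in (3.1) therefore gives boundedness and $\sum_k\varepsilon_k^2<\infty$. If $x^k\to\bar x$, lower semicontinuity allows passage to the limit in Step 1 and shows that $r_k\ge0$. The choices $y=\bar x$ and $y=x^k$ give (3.2). $\square$

**Lemma 3.2.** *Assume (A1) and (A2). Let $z\in\mathbb R^n$ and $a\ge0$ satisfy $f(z)\le f(x^{k+1})+\lambda a$ and*

$$h(x^{k+1}+t(z-x^{k+1}))\le h(x^{k+1})-ta-t(1-t)\frac\gamma2\|z-x^{k+1}\|^2,\quad\forall\,t\in[0,1].$$

*Then $F_\lambda(z)\le F_\lambda(x^{k+1})$, and*

$$\Big(1+\frac\lambda\kappa\Big)\|x^{k+1}-z\|^2\le\|x^k-z\|^2,\qquad\|x^k-z\|\le2\Big(1+\frac\kappa\lambda\Big)\varepsilon_k.\tag{3.3}$$

*Proof.* The first claim follows from $t=1$. Put $\xi:=(x^k-x^{k+1})/\beta-\nabla f(x^k)$. Step 1 says that
$$\lambda h(y)\ge\lambda h(x^{k+1})+\langle\xi,y-x^{k+1}\rangle-\frac1{2\beta}\|y-x^{k+1}\|^2,\quad\forall\,y.$$
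Take $y=x^{k+1}+t(z-x^{k+1})$, divide by $t$ and let $t\downarrow0$. This gives
$$\langle\xi,x^{k+1}-z\rangle\ge\lambda a+\frac{\lambda\gamma}2\|x^{k+1}-z\|^2.$$
By (A2),
$$\langle\nabla f(x^k),x^{k+1}-z\rangle\ge f(x^{k+1})-f(z)-\frac L2\varepsilon_k^2\ge-\lambda a-\frac L2\varepsilon_k^2.$$
Adding these inequalities and multiplying by $2\beta$, we obtain
$$\|x^k-z\|^2-\|x^{k+1}-z\|^2-\varepsilon_k^2\ge\frac\lambda\kappa\|x^{k+1}-z\|^2-\beta L\varepsilon_k^2.$$
This proves the first inequality in (3.3). With $\theta:=(1+\lambda/\kappa)^{-1/2}$, the triangle inequality now gives $(1-\theta)\|x^k-z\|\le\varepsilon_k$. The second inequality follows from $1-\theta\ge(1-\theta^2)/2$. $\square$

Under (A3), all the comparison points $z$ can be taken on one curve, which depends on neither $\lambda$ nor $\varphi$. For $\tau\in[0,1]$, let $w_\tau$ be the minimizer of $c+\tau f$. In particular, $w_0$ minimizes $h$. Put

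$$s_-:=f(w_1),\qquad s_+:=f(w_0),\qquad J:=[s_-,s_+],\qquad\ell:=\|\nabla f(w_0)\|/\gamma.$$

**Proposition 3.1.** *Assume (A2) and (A3). The points $w_\tau$ form an absolutely continuous curve $z:J\to\mathbb R^n$ with $f(z(s))=s$, and the following assertions hold.*

- *(a) $\int_J\|z'\|^2\le1/\gamma$, and the curve has length at most $\ell$.*
- *(b) The function $g:=c\circ z$ is continuous, convex and strictly decreasing, with slopes in $[-1,0]$.*
- *(c) If $c(x)=g(s)$, then $\frac\gamma2\|x-z(s)\|^2\le f(x)-s$.*
- *(d) Let $\lambda\ge1$, and define $s_k\in J$ by $g(s_k)=\min\{c(x^{k+1}),g(s_-)\}$. Then $z(s_k)$ satisfies the hypotheses of Lemma 3.2.*

*Proof.* Strong convexity gives

$$c(x)+\tau f(x)\ge c(w_\tau)+\tau f(w_\tau)+\frac\gamma2\|x-w_\tau\|^2,\quad\forall\,x.\tag{3.4}$$

Adding two such inequalities yields

$$\gamma\|w_\tau-w_{\tau'}\|^2\le(\tau-\tau')(f(w_{\tau'})-f(w_\tau)).\tag{3.5}$$

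Hence $f(w_\tau)$ is nonincreasing in $\tau$, the map $\tau\mapsto w_\tau$ is continuous, and $w_\tau$ is determined by $f(w_\tau)$. This defines $z$.

(a): By (3.5), each sum in (P1) is at most $\frac1\gamma\sum_i(\tau_{i-1}-\tau_i)\le\frac1\gamma$. Moreover,
$$\gamma\|w_1-w_0\|^2\le s_+-s_-\le\gamma\ell\|w_1-w_0\|,$$
so $s_+-s_-\le\gamma\ell^2$. The Cauchy-Schwarz inequality now bounds the length by $\ell$.

(b): Taking $x=z(s')$ in (3.4) shows that $-\tau$ is a subgradient of $g$ at $s=f(w_\tau)$, and that $g(s')>g(s)$ when $s'<s$.

(c): Here (3.4) reads $\tau(f(x)-s)\ge\frac\gamma2\|x-z(s)\|^2$. If $\tau=0$, then $x=z(s)$. Otherwise use $\tau\le1$.

(d): The number $s_k$ exists because $g(s_+)=\min c$. Put $a:=c(x^{k+1})-g(s_k)\ge0$. The condition on $h$ follows from the strong convexity of $c$ and (2.2). If $a=0$, the condition on $f$ follows from (c). If $a>0$, then $z(s_k)=w_1$, and (3.4) gives $f(w_1)\le f(x^{k+1})+a\le f(x^{k+1})+\lambda a$. $\square$

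From now on, under (A3) and for $\lambda\ge1$, we write

$$\nu:=1/\lambda,\qquad G:=\nu F_\lambda=h+\nu f,\qquad p:=\varphi\circ g,\qquad V_\nu(s):=p(s)+\nu s=G(z(s)).$$

We set $p=+\infty$ outside $J$. Then $p$ is proper, lsc and bounded below. Relation (3.1) and Proposition 3.1(d) give, for all $s\in J$,

$$V_\nu(s_k)\le G(x^{k+1})\le V_\nu(s)+\frac1\beta\Big(\|z(s)-z(s_k)\|^2+\|z(s_k)-x^k\|^2\Big).\tag{3.6}$$

### 3.2 The Rate of Convergence

Our main result is the following.

**Theorem 3.1.** *Assume (A2) and (A3). There is a measurable function $K:[1,+\infty[\,\to[1,+\infty]$ with*

$$\int_1^\infty(K(\lambda)-1)\frac{d\lambda}\lambda\le2\kappa\tag{3.7}$$

*and the following property. Whenever $K(\lambda)<+\infty$, every sequence generated by Algorithm 1 converges to a fixed point $\bar x$, and*

$$\limsup_{k\to\infty}\|x^k-\bar x\|^{2/k}\le1-\frac1{K(\lambda)},\qquad\limsup_{k\to\infty}\big(F_\lambda(x^k)-F_\lambda(\bar x)\big)^{1/k}\le1-\frac1{K(\lambda)}.\tag{3.8}$$

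*Proof.* By (3.2), it suffices to prove convergence and one of the two bounds in (3.8). If $J$ is a single point, (3.3) gives the result with $K(\lambda)=1+\kappa/\lambda$. Suppose that $s_-<s_+$.

*Step 1: A convex function that controls distances on the curve.* Extend $\|z'\|$ by zero outside $J$, and let $m$ be its uncentered maximal function. Then $m\in L^2(\mathbb R)$ by (P2). Choose a convex function $\Omega$ with an absolutely continuous derivative and $\Omega''=2m^2/\beta$ almost everywhere.

For every $u$ between two points $s,s'\in J$, we have $\|z(s)-z(s')\|\le m(u)|s-s'|$. Taylor's formula with integral remainder therefore gives

$$\frac1\beta\|z(s)-z(s')\|^2\le D_\Omega(s,s').\tag{3.9}$$

Let $H$ be the lsc convex envelope of $p+\Omega$, and let
$$C:=\{s:H(s)=p(s)+\Omega(s)<+\infty\}.$$
In the notation of Lemma 2.2, $V_\nu\ge\widehat V_\nu$, with equality on the Borel set $C$.

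Let $N$ consist of the endpoints of $J$, the points of $J$ where $g$ has no second-order expansion, and the points of $C$ which are not Lebesgue density points of $C$. This is a null set. For the values $\nu\in\,]0,1]$ to which Lemma 2.2 applies, define

$$K(1/\nu):=1+\kappa\nu\Big(1+\sum_{s\in S_R(\nu)}\frac{g''(s)}{|q(s)|}\Big).$$

Put $K=+\infty$ elsewhere. By (2.3) and (P4), the integral in (3.7) is at most $\kappa(1+\int_Jg'')\le2\kappa$. Fix $\lambda$ with $K(\lambda)<+\infty$.

*Step 2: Convergence.* By (3.3), $\|x^k-z(s_k)\|\to0$. Let $\bar s$ be a cluster point of $\{s_k\}_k$. Relations (3.6) and (3.9), with the lower semicontinuity of $p$, give
$$V_\nu(\bar s)\le V_\nu(s)+D_\Omega(s,\bar s),\quad\forall\,s.$$
This means that $p+\Omega$ has an affine minorant of slope $\Omega'(\bar s)-\nu$ which touches it at $\bar s$. Hence $\bar s\in C\cap S(\nu)$, a finite set.

Since $s_k=f(z(s_k))$ and $\varepsilon_k\to0$, we also have $s_{k+1}-s_k\to0$. Therefore $s_k\to\bar s$ and $x^k\to\bar x:=z(\bar s)$.

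*Step 3: Limits of type (S).* For every $M>0$ and all large $k$, relations (3.9), (S), (3.6) and (3.2) give

$$\frac M\beta\|z(s_k)-\bar x\|^2\le V_\nu(s_k)-V_\nu(\bar s)\le G(x^{k+1})-G(\bar x)\le\frac1{2\beta}\|x^k-\bar x\|^2.$$

Thus $\|z(s_k)-\bar x\|\le o(1)\|x^k-\bar x\|$. By (3.3),
$$\|x^{k+1}-\bar x\|\le\big((1+\lambda/\kappa)^{-1/2}+o(1)\big)\|x^k-\bar x\|.$$
This proves (3.8), because $(1+\lambda/\kappa)^{-1}=1-1/(1+\kappa\nu)$.

*Step 4: Limits of type (R).* Now $\bar s$ is interior to $J$ and is a density point of $C$. Put
$$q:=q(\bar s),\qquad\tau:=-g'(\bar s)>0,\qquad b:=g''(\bar s)\ge0,\qquad\alpha:=\frac1{1+\kappa\tau}.$$
The function $p-g$ is nonincreasing, and $p$ has derivative $-\nu$ at $\bar s$ along $C$. Hence $\tau\le\nu$.

For large $k$ we have $s_k>s_-$, so $c(x^{k+1})=g(s_k)$. Abbreviate
$$x:=x^{k+1},\qquad d:=s_k-\bar s,\qquad e:=f(x)-s_k\ge0,\qquad\rho:=(d^2+e)^{1/2}.$$
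Then $\rho\to0$. If $\rho=0$, then $x=\bar x$ by Proposition 3.1(c), and the sequence stays at $\bar x$ by (3.2). We may therefore assume that $\rho>0$. Since $G(x)=V_\nu(s_k)+\nu e$ and $V_\nu\ge\widehat V_\nu$,

$$G(x^{k+1})-G(\bar x)\ge\nu e+\frac q2d^2+o(\rho^2).\tag{3.10}$$

We construct a test point for the next iteration. For $d'=O(\rho)$, put
$$y:=(1-\alpha)x+\alpha z(\bar s+d'),\qquad A:=\|x-z(\bar s+d')\|^2,\qquad d_\alpha:=(1-\alpha)d+\alpha d'.$$
Proposition 3.1(c), relation (3.9) and (R) give $A=O(\rho^2)$. Define $d''$ by

$$g(\bar s+d'')=(1-\alpha)g(\bar s+d)+\alpha g(\bar s+d')-\alpha(1-\alpha)\frac\gamma2A.\tag{3.11}$$

For small $\rho$, this defines $d''=O(\rho)$ as a continuous function of $d'$. Insert the expansion $g(\bar s+u)=g(\bar s)-\tau u+\frac b2u^2+o(u^2)$ into (3.11). We get first $d''=d_\alpha+O(\rho^2)$, and then

$$\begin{aligned}d_\alpha-d''&=\frac{\alpha(1-\alpha)}{2\tau}\big(b(d-d')^2-\gamma A\big)+o(\rho^2)\\&=\frac{\kappa b}2(d-d_\alpha)^2-\frac{\alpha^2A}{2\beta}+o(\rho^2).\end{aligned}\tag{3.12}$$

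The last equality uses $1-\alpha=\alpha\kappa\tau$ and $\kappa\gamma=1/\beta$.

Fix $t\in[0,1]$. We claim that $d'$ can be chosen so that

$$\bar s+d''\in C,\qquad d_\alpha=(1-t)d+o(\rho).\tag{3.13}$$

Indeed, fix $\delta>0$ and vary $d'$ so that $d_\alpha$ runs over the interval with center $(1-t)d$ and radius $\delta\rho$. For small $\rho$, the point $\bar s+d''$ then covers an interval of length at least $\delta\rho$, at distance $O(\rho)$ from $\bar s$. That interval meets $C$ once $\rho$ is small enough, because $\bar s$ is a density point. Since $\delta$ is arbitrary, the claim follows.

By strong convexity and (3.11), $c(y)\le g(\bar s+d'')$, and so $h(y)\le p(\bar s+d'')$. By convexity, $f(y)\le\bar s+d_\alpha+(1-\alpha)e$. Thus (3.1) gives
$$G(x^{k+2})\le V_\nu(\bar s+d'')+\nu\Big(d_\alpha-d''+(1-\alpha)e+\frac{\alpha^2A}{2\beta}\Big).$$
The terms containing $A$ cancel by (3.12). Using (3.13) and (R), we obtain

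$$G(x^{k+2})-G(\bar x)\le(1-\alpha)\nu e+\big(q(1-t)^2+\kappa\nu bt^2\big)\frac{d^2}2+o(\rho^2).\tag{3.14}$$

Let $1-1/K(\lambda)<\chi<1$. Then $1-\alpha<\chi$, because $\tau\le\nu$. We choose $t$ according to the sign of $q$.

- If $q>0$, take $t=q/(q+\kappa\nu b)$. The coefficient of $d^2/2$ in (3.14) is then $q\big(1-(1+\kappa\nu b/q)^{-1}\big)<\chi q$.
- If $q<0$, take $t=0$. The coefficient is then $q<\chi q$.

In both cases, the coefficients of $e$ and $d^2$ in (3.14) are strictly smaller than $\chi$ times those in (3.10). The strict inequalities absorb the terms $o(\rho^2)$. Hence
$$G(x^{k+2})-G(\bar x)\le\chi\,\big(G(x^{k+1})-G(\bar x)\big)$$
for all large $k$. Letting $\chi\downarrow1-1/K(\lambda)$ proves (3.8). $\square$

**Corollary 3.1.** *Assume (A2) and (A3). For almost every $\lambda>0$, every sequence generated by Algorithm 1 converges linearly. If $\lambda$ is uniformly distributed on $[1,1+\sigma]$ with $0<\sigma\le1$, then $\mathbb E[K(\lambda)]\le1+4\kappa/\sigma$.*

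*Proof.* Apply Theorem 3.1 to the functions $h/j$, $j\in\mathbb N$, which satisfy (A3) with modulus $\gamma/j$. The second assertion follows from (3.7), since $\lambda\le2$. $\square$

### 3.3 Iteration Complexity

Theorem 3.1 is asymptotic. We now count the steps from the first iteration on. Put
$$B:=\frac{65(1+\kappa)^2}{1-\beta L}.$$

**Theorem 3.2.** *Assume (A2) and (A3). Let $R\ge4(1+\kappa)\ell$, $0<\varepsilon\le R$ and $j_\varepsilon:=\lceil\log_2(2R/\varepsilon)\rceil$. There is a Borel function $T_\varepsilon$ on $[1,2]$ such that every sequence generated by Algorithm 1 with weight $\lambda\in[1,2]$ and $\|x^1-w_0\|\le R$ has at most $T_\varepsilon(\lambda)$ steps longer than $\varepsilon$, and*

$$\int_1^2T_\varepsilon(\lambda)\,d\lambda\le48B(1+\kappa)j_\varepsilon,\qquad\sup_{\lambda\in[1,2]}T_\varepsilon(\lambda)\le B\Big(j_\varepsilon+\frac\ell{2(1+\kappa)\varepsilon}\Big).\tag{3.15}$$

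*Proof.* We first count the indices with $\delta/2<\varepsilon_k\le\delta$, for a given $\delta>0$. Put $r:=2(1+\kappa)\delta$. By (3.3), these indices satisfy $\|x^k-z(s_k)\|\le r$.

Split $J$ into consecutive intervals $J_i$ on which the curve has length $r$, except that the last piece may be shorter. There are at most $1+\ell/r$ intervals.

Suppose that $k<l$ are two of the indices being counted and that $s_k,s_l\in J_i$. Then $\|z(s_l)-x^k\|\le2r$. Relation (3.1) with $y=z(s_l)$ gives
$$F_\lambda(x^{k+1})\le F_\lambda(z(s_l))+\frac{2r^2}\beta\le F_\lambda(x^{l+1})+\frac{2r^2}\beta.$$
Each counted step decreases $F_\lambda$ by at least $(1-\beta L)\delta^2/(8\beta)$. Therefore each $J_i$ accounts for at most $1+64(1+\kappa)^2/(1-\beta L)\le B$ indices.

Next we bound the set of weights for which $J_i$ can occur. Call $(s,\nu)\in J\times[\frac12,1]$ admissible if
$$V_\nu(s)\le V_\nu(s')+\frac1\beta\big(\|z(s')-z(s)\|^2+r^2\big),\quad\forall\,s'\in J.$$
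By (3.6), each counted index gives an admissible pair. For two admissible pairs, addition yields
$$(\nu'-\nu)(s'-s)\le\frac2\beta\big(\|z(s')-z(s)\|^2+r^2\big).$$

Put $E(s):=\int_{s_-}^s\|z'\|^2$. Suppose that $s\in J_i$ and $s'\in J_{i'}$ with $i'\ge i+2$. The length of the curve between these points is at least $r$ and at least $\|z(s')-z(s)\|$. Its square is at most $(s'-s)(E(s')-E(s))$. Hence

$$\nu'-\frac4\beta E(s')\le\nu-\frac4\beta E(s).\tag{3.16}$$

Let $U_i$ be the smallest closed interval, possibly empty, containing the numbers $\nu-4E(s)/\beta$ for admissible pairs with $s\in J_i$. By (3.16), the intervals $U_i$ with indices of equal parity have disjoint interiors. By Proposition 3.1(a), they all lie in an interval of length $\frac12+4\kappa$.

The values $\nu$ admissible in $J_i$ lie in an interval $I_i$ of length at most $|U_i|+\frac4\beta\int_{J_i}\|z'\|^2$. Thus
$$\sum_i|I_i|\le2\big(\tfrac12+4\kappa\big)+4\kappa\le12(1+\kappa).$$
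The number of counted indices is at most $n_\delta(\lambda):=B\cdot\#\{i:1/\lambda\in I_i\}$. Since $|d\lambda/d\nu|\le4$,
$$\int_1^2n_\delta(\lambda)\,d\lambda\le48B(1+\kappa),\qquad n_\delta\le B\Big(1+\frac\ell{2(1+\kappa)\delta}\Big).$$

Finally, put $\theta:=(1+1/\kappa)^{-1/2}$. Relation (3.3) and Proposition 3.1(a) give $\|x^{k+1}-w_0\|\le\theta\|x^k-w_0\|+2\ell$. Since $(1-\theta)R\ge2\ell$, induction gives $\|x^k-w_0\|\le R$, and so $\varepsilon_k\le2R$ for all $k$. The function $T_\varepsilon:=\sum_{j=1}^{j_\varepsilon}n_{2^j\varepsilon}$ has the required properties. $\square$

Other ranges $[\lambda_0,2\lambda_0]$ of weights are covered by replacing $h$ with $\lambda_0h$.

### 3.4 Semialgebraic Data

We use standard facts on semialgebraic sets and functions [3]. We also use the following consequence of [4]: under (A1), (A2) and (A4), every bounded sequence generated by Algorithm 1 converges.

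**Theorem 3.3.** *Assume (A1), (A2) and (A4). There is a finite set $\Sigma\subset\,]0,+\infty[$, depending only on $f$ and $h$, such that for every positive $\lambda\notin\Sigma$, every sequence generated by Algorithm 1 converges linearly.*

*Proof.* Let $P$ be the set of points $z\in\operatorname{dom}h$ which minimize $h$ on $\{f\le f(z)\}$. This set is semialgebraic. By Lemma 2.1, $f$ is injective on $P$, so $\dim P\le1$, and

$$|h(z)-h(z')|\ge\frac\gamma8\|z-z'\|^2,\quad\forall\,z,z'\in P.\tag{3.17}$$

Near any point $\bar x$, the set $P\setminus\{\bar x\}$ is a finite union of branches. Each branch has a semialgebraic $C^1$ parametrization $z(u)$, $0<u<u_0$, with $\|z(u)-\bar x\|=u$ and bounded derivative. After decreasing $u_0$, the function $h\circ z$ is also $C^1$.

Call a branch $\lambda$-flat if $(F_\lambda\circ z)'(u)=o(u)$ as $u\downarrow0$. By (3.17), $|h(z(u))-h(z(u/2))|\ge\gamma u^2/32$. Hence $(h\circ z)'(u)$ is not $o(u)$, and each branch is flat for at most one weight.

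Remove a suitable finite set from the closure of $P$. What remains is a finite disjoint union of arcs, open in $P$, with regular semialgebraic $C^2$ parametrizations $w$ such that $f\circ w$ and $h\circ w$ are $C^2$ and $(h\circ w)'\ne0$. A branch at a point of such an arc can be $\lambda$-flat only if $\lambda$ is a critical value of $-(f\circ w)'/(h\circ w)'$. This semialgebraic function has finitely many critical values. The removed points have finitely many branches. Thus the set $\Sigma$ of weights which admit a flat branch is finite.

Let $\lambda\notin\Sigma$, and let $\bar x$ be the limit of a generated sequence. Let $z^k$ minimize $h$ on $\{f\le f(x^{k+1})\}$. Then $z^k\in P$, and Lemma 3.2 applies with $a=0$. In particular, $\|x^k-z^k\|=O(\varepsilon_k)$.

We claim that $u_k:=\|z^k-\bar x\|=O(\varepsilon_k)$. Otherwise, along a subsequence, $u_k>0$, $\varepsilon_k=o(u_k)$, and $z^k=z(u_k)$ lies on a single branch at $\bar x$. Put $\psi:=F_\lambda\circ z$. The semialgebraic function $\psi'(u)/u$ has a nonzero limit, possibly infinite. So $\psi'$ has constant sign near zero, and $|\psi'(u)|\ge a_0u$ there for some $a_0>0$. On the other hand, (3.1) and Lemma 3.2 give a constant $a_1$ such that
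$$\psi(u_k)\le\psi(u)+a_1\big((u-u_k)^2+\varepsilon_k^2\big).$$
Take $u=(1\pm\delta)u_k$, with the sign for which $\psi$ decreases. Dividing by $u_k^2$ and passing to the limit gives $a_0\delta(1-\delta)\le a_1\delta^2$. This is false for small $\delta>0$, which proves the claim.

It follows that $\|x^k-\bar x\|=O(\varepsilon_k)$. By (3.1) and (3.2), there is a constant $a_2$ with $r_{k+1}\le a_2(r_k-r_{k+1})$ for all large $k$. Hence $r_k$ decreases geometrically, and (3.2) completes the proof. $\square$

## 4 Applications and Counterexamples

### 4.1 Radial Penalties and Fractional Programming

Part (b) of the next proposition uses the classical exponential convexification (see [2]).

**Proposition 4.1.**

- *(a) A function $h(x)=\psi(\|x\|)$ which satisfies (A1) also satisfies (A3), with the same modulus.*
- *(b) Let $X$ be nonempty, compact and convex, and let $h_1,\dots,h_m$ be $C^2$ and strongly quasiconvex on an open convex set containing $X$. Let $h:=\max_jh_j$ on $X$ and $h:=+\infty$ elsewhere. Then $h$ satisfies (A3) with some modulus.*

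*Proof.* (a): Apply (2.1) to two antipodal points of norm $r'$. For $0\le r\le r'$, this gives $\psi(r)\le\psi(r')-\frac\gamma2(r'^2-r^2)$. Take $c=\frac\gamma2\|\cdot\|^2$ and $\varphi(t)=\psi(\sqrt{2t/\gamma})$.

(b): Let $\gamma_0$ be a common modulus. Suppose that $\|v\|=1$ and $\langle\nabla h_j(x),v\rangle=0$. Applying (2.1) to $x\pm tv$ and letting $t\to0$ gives $\langle\nabla^2h_j(x)v,v\rangle\ge\gamma_0$. By compactness, there is $a>0$ such that
$$\langle\nabla^2h_j(x)v,v\rangle+a\langle\nabla h_j(x),v\rangle^2\ge\gamma_0/2$$
for all $j$, all $x\in X$ and all unit vectors $v$. Thus each $e^{ah_j}$ is strongly convex on $X$.

Put $M:=\max_Xh$. Then $c:=e^{a(h-M)}/a$ is lsc and strongly convex. Take $\varphi(t)=M+\log(at)/a$ for $t\le1/a$, where $\varphi'\ge1$, and $\varphi(t)=+\infty$ for $t>1/a$. $\square$

Part (a) covers $\sqrt{\|x\|}$ on closed balls centered at the origin, and the function $\max\{\sqrt{\|x\|},\|x\|^2-q\}$ of [14, Example 4.1]. Part (b) covers, on compact convex sets, finite maxima of ratios of a strongly convex quadratic function to a positive affine function. These form the general model of [14, Example 4.2].

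### 4.2 Sharpness of the Results

In the next three examples, $n=1$ and $f(x)=-x$.

**Example 4.1.** (The order of the rate is optimal.) For $0<\sigma\le1$, let
$$h(x)=(1-\sigma)|x|+\frac{\sigma\gamma}2x^2\quad\text{on }[-1/\gamma,1/\gamma],$$
and $h=+\infty$ elsewhere. Since $h'(x)\ge\gamma x$ on $]0,1/\gamma[$, assumption (A3) holds with $c(x)=\gamma x^2/2$. For $\lambda\in[1,1+\sigma]$, the minimizer $\bar x$ of $F_\lambda$ lies in $]0,1/\gamma]$. Starting from $x^1=0$,
$$x^{k+1}-\bar x=\frac{x^k-\bar x}{1+\lambda\sigma/\kappa}.$$
Any $K$ satisfying (3.8) is therefore at least $\kappa/(4\sigma)$ on $[1,1+\sigma]$. Hence (3.7) and the bound in Corollary 3.1 are optimal up to absolute constants when $\kappa\ge8$.

For $\lambda=1$ and $\sigma\le\kappa$, the first $\lfloor\kappa/\sigma\rfloor$ steps are longer than $\varepsilon:=\ell\sigma/(3\kappa)$. So the order $1/\varepsilon$ in the second bound of (3.15) is also optimal.

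**Example 4.2.** (Exceptional weights exist.) Let $h(x)=|x|+\frac14(|x|-1)^4$. For $x>0$ we have $h'(x)=x(x^2-3x+3)\ge3x/4$, so (A3) and (A4) both hold. For $\lambda=1$ and $x^1=2$,
$$x^{k+1}-1+\beta(x^{k+1}-1)^3=x^k-1.$$
The sequence converges to $1$, but not linearly.

**Example 4.3.** (The PKL property may fail for every $\lambda\ge1$.) Choose a measurable set $Y\subset\mathbb R$ such that both $Y$ and its complement meet every open interval in positive measure. The function
$$h(x)=\int_0^{|x|}(t+\mathbf 1_Y(t))\,dt$$
satisfies (A3) with $\gamma=1$. For $\lambda\ge1$, the function $F_\lambda$ is nowhere monotone on $[0,1/\lambda]$. Its local minimizers are thus dense in this interval, and zero is a limiting subgradient at each point of the interval.

The global minimizers lie in the same interval, and each is a limit of critical points with larger values. Hence the PKL inequality fails at all of them. Theorem 3.1 applies nevertheless.

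### 4.3 Strong Quasiconvexity Alone Gives No Rate

**Theorem 4.1.** *Let $\{\rho_k\}_k$ be any positive sequence tending to zero. Let $f(s,y)=s$ on $\mathbb R^2$ and $\beta=1/2$. There is a real-valued function $h$ satisfying (A1) such that, for every $\lambda\in[1,11/10]$, Algorithm 1 started at the origin generates a unique sequence. This sequence converges to a point $x^\infty$, and $\|x^k-x^\infty\|\ge\rho_k$ for all large $k$.*

*Proof. Step 1: The sequence.* For each $i\ge1$, take a finite complete binary tree, and give its nodes of depth $d$ the weight $4^{-i-d}$. List each tree in post-order: the left subtree, then the right subtree, then the root. Concatenate these lists to obtain $\delta_1,\delta_2,\dots$. Then $\sum_l\delta_l\le1$, and

$$\delta_{l+1}\le4\delta_l,\qquad\sum_{i\le l<j}\delta_l\le4\max_{i\le l<j}\delta_l.\tag{4.1}$$

The first inequality holds because a node is followed by its parent or by a leaf of no greater weight.

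For the second, note that a subtree weighs at most twice its root. Consider a block of consecutive nodes with largest weight $w$. If it lies in one tree and omits the root, it is contained in two sibling subtrees whose roots have weight $w$. Otherwise it contains the root of the first tree that it meets, and it weighs at most $8w/3$.

For $1\le j\le\infty$, put
$$y_j:=\sum_{l<j}\delta_l,\qquad\sigma_j:=\sum_{l<j}\delta_l^2,\qquad s_j:=\frac{\sigma_j}{20},\qquad x^j:=(s_j,y_j),\qquad\eta_j:=-\frac{11}{10}\sigma_j.$$
By (4.1), for $i\le j$,

$$(y_j-y_i)^2\le16(\sigma_j-\sigma_i),\qquad\|x^j-x^i\|^2\le17(\sigma_j-\sigma_i).\tag{4.2}$$

If $k$ belongs to the $i$-th tree, then $\|x^k-x^\infty\|\ge4^{-i}$. Choose the $i$-th tree so deep that $\rho_k\le4^{-i-1}$ for all indices $k$ after it. This gives the required lower bound.

*Step 2: The function.* Put $\mu:=10^{-4}$ and $\delta_0:=0$. For finite $j\ge1$ and $x=(s,y)$, define the strongly convex function
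$$c_j(x):=s_j-s+\frac{\|x-x^j\|^2}{680}+10(y_j-y)_+^2+3\delta_{j-1}(y_j-y)_+.$$
Relation (4.2) gives

$$c_j(x^i)\le-\frac{\sigma_i-\sigma_j}{40}\quad(i\ge j),\qquad0<c_j(x^i)\le209(\sigma_j-\sigma_i)\quad(i<j).\tag{4.3}$$

Also, $c_{j+1}(x^j)\le14\delta_j^2$. Put $b_1:=1$ and $b_{j+1}:=\eta_j-\mu c_{j+1}(x^j)$, so that
$$b_{j+1}\ge\eta_j-14\mu\delta_j^2\ge\eta_{j+1}.$$
Define
$$h_j:=\begin{cases}\eta_j+44c_j,&\text{where }c_j\le0,\\ b_j+\mu c_j,&\text{where }c_j>0,\end{cases}\qquad h_\infty:=\eta_\infty+\mu\|\cdot-x^\infty\|^2,\qquad h:=\sup_{1\le j\le\infty}h_j.$$
Each $h_j$ is strongly convexifiable with modulus $\mu/340$. Their supremum is finite, lsc and strongly quasiconvex with that modulus.

We check that $h(x^i)=\eta_i$. Clearly $h_i(x^i)=h_{i+1}(x^i)=\eta_i$. For $j<i$ and $j=\infty$, the inequality $h_j(x^i)\le\eta_i$ follows from (4.3) and (4.2). For finite $j\ge i+2$, relation (4.1) gives $\sigma_j-\sigma_i\le17(\sigma_{j-1}-\sigma_i)$. Hence
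$$h_j(x^i)\le\eta_{j-1}+17\cdot209\,\mu\,(\sigma_{j-1}-\sigma_i)\le\eta_i.$$

*Step 3: The proximal step.* Fix $k$ and $\lambda\in[1,11/10]$. It remains to show that $x^{k+1}$ is the unique minimizer of
$$\Psi(x):=\lambda h(x)+s+\|x-x^k\|^2.$$
Direct substitution gives $\Psi(x^{k+1})\le\Psi(x^k)-\delta_k^2/25$.

Given $x=(s,y)$, let $j+1$ be the first index with $c_{j+1}(x)>0$, and let $j=\infty$ if there is none. We distinguish four cases.

(i): $j=0$. Then $h(x)\ge1$, so $\Psi(x)\ge s_k+3/4>\Psi(x^k)$.

(ii): $1\le j\le k$. Then $s\ge s_j$ and $h(x)\ge b_{j+1}$. Therefore
$$\Psi(x)\ge\Psi(x^k)+(\sigma_k-\sigma_j)-16\mu\delta_j^2>\Psi(x^{k+1}).$$

In the remaining cases, write $(u,v):=x-x^{k+1}$ and $\Gamma:=u+2\delta_kv+v^2$. The inequality $c_{k+1}(x)\le0$ gives $u\ge3\delta_k(-v)_+$. Consequently,

$$\Gamma\ge\frac u3,\qquad\Gamma\ge\frac{u+\delta_k|v|}4,\qquad\Psi(x)-\Psi(x^{k+1})\ge\Gamma-\lambda(\eta_{k+1}-h(x)).\tag{4.4}$$

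(iii): $j=k+1$. The two partial derivatives of $c_{k+2}$ at $x^{k+1}$ have absolute values at most $2$ and $24\delta_{k+1}\le96\delta_k$. By convexity,
$$\eta_{k+1}-h(x)\le\mu\big(c_{k+2}(x^{k+1})-c_{k+2}(x)\big)\le96\mu(u+\delta_k|v|).$$
By (4.4), $\Psi(x)>\Psi(x^{k+1})$ unless $x=x^{k+1}$.

(iv): $k+2\le j\le\infty$. Put $Q:=\sigma_j-\sigma_{k+1}>0$. If $j$ is finite, then $h(x)\ge b_{j+1}$ and $\delta_j^2\le16Q$. If $j=\infty$, then $h(x)\ge\eta_\infty$. In both cases,
$$\lambda(\eta_{k+1}-h(x))\le\tfrac{11}{10}\big(\tfrac{11}{10}+224\mu\big)Q<\tfrac43Q.$$
By (4.4), it suffices to prove that $\Gamma\ge\frac43Q$.

We have $u\ge10(y_j-y)_+^2$, from $c_j(x)\le0$ or by passing to the limit. If $v<0$, this gives $\Gamma\ge u/3\ge10Q/3$. If $v\ge0$, it gives
$$\Gamma\ge\int_{y_{k+1}}^y2(t-y_k)\,dt+\int_y^{\max\{y,y_j\}}20(t-y)\,dt.$$
For $k<l<j$, let $\omega\in[0,1]$ be the fraction of $[y_l,y_{l+1}]$ lying to the left of $y$. Since $y_l-y_k\ge\delta_{l-1}\ge\delta_l/4$, this interval contributes at least
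$$\big(\omega/2+\omega^2+10(1-\omega)^2\big)\delta_l^2\ge\tfrac43\delta_l^2$$
to the two integrals. Summing over $l$ completes the proof. $\square$

## 5 Conclusions

For a smooth convex function plus a strongly convexifiable one, the proximal gradient algorithm converges linearly for almost every weight. On average over the weight, its asymptotic rate has the same order as in the strongly convex case. For semialgebraic data, strong quasiconvexity is sufficient for linear convergence outside a finite set of weights. Theorem 4.1 shows that some hypothesis beyond strong quasiconvexity is necessary.

The asymptotic bound has the optimal linear dependence on $\kappa$, whereas the nonasymptotic bound of Theorem 3.2 is cubic in $\kappa$. We have not determined the best exponent in the latter.
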